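# The Rate of Approachability of a Convex Set in $\mathbb R^d$ Is Determined by $d$ Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackwell proved that a closed convex set is approachable exactly when every half-space containing it is, and that the average payoff then converges at rate $n^{-1/2}$. We find the counterpart of his criterion for rates, for every finite game and every closed convex target in $\mathbb R^d$. Performance is measured by the largest cumulative distance from the target along the sample path. We first bound this quantity from below by the value of a one-shot game. We then construct a block strategy which shows that a target is at most $O(d^3\log n)$ times harder to approach than the hardest intersection of $d$ half-spaces containing it. The one-shot game also gives a necessary and sufficient condition for a target to be approachable faster than $n^{-1/2}$. We close with explicit games in which $d-1$ half-spaces give the wrong exponent, and one in which the logarithmic factor is needed.

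## 1. Introduction

Consider a player who faces Nature in a repeated game with finite action sets $A$ and $B$ and vector payoff $g:A\times B\to\mathbb R^d$, where $|g|\le1$ in the Euclidean norm. In period $t$ they choose $a_t$ and $b_t$ simultaneously. Both may randomize, and both know the past. The player wants the average payoff to stay close to a nonempty closed convex set $\mathcal C$. Let

$$S_t=\sum_{i=1}^t g(a_i,b_i),\qquad Z_t=\operatorname{dist}(S_t,t\,\mathcal C)=t\operatorname{dist}(S_t/t,\mathcal C).$$

We call $Z_t$ the *violation*. Regret and the cumulative excess over a family of budget constraints both take this form. The optimal sample-path and terminal violations are

$$V_n(\mathcal C)=\inf\sup E\max_{t\le n}Z_t,\qquad W_n(\mathcal C)=\inf\sup E\,Z_n\le V_n(\mathcal C),$$

where the infimum is over strategies of the player and the supremum is over strategies of Nature.

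Blackwell (1956) showed that the violation can be made sublinear if and only if this can be done for each half-space containing $\mathcal C$. It is then $O(\sqrt n)$. Perchet and Mannor (2013) took up the problem of characterizing when this rate can be improved. They proved that a polytope approachable in pure actions admits bounded violation, and they gave a geometric condition that forces order $\sqrt n$. These cases are not exhaustive. To our knowledge, two questions have remained open for general convex targets. Which targets can be approached faster than Blackwell's rate? What replaces his reduction to half-spaces when the rate has to be preserved?

We answer both, with no regularity assumption on $\mathcal C$. Let $V_n^k(\mathcal C)$ be the supremum of $V_n(P)$ over all intersections $P\supseteq\mathcal C$ of at most $k$ closed half-spaces. Theorem 1 gives lower bounds in terms of the value $v(\eta)$ of a one-shot game. Our main result, Theorem 2, is the Helly-type inequality

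$$V_n^d(\mathcal C)\le V_n(\mathcal C)\le c\,d^3\log(2n)\,\bigl(1+V_n^d(\mathcal C)\bigr),$$

with an absolute constant $c$. Theorem 3 shows that violation $o(\sqrt n)$ is attainable, under either criterion, exactly when $v(\eta)=o(\eta)$. It also shows that $V_n^1=O(n^\alpha)$ implies $V_n=O(n^{1/(3-2\alpha)}\log n)$.

Finally, Theorem 4 gives games that attain this last exponent for $\alpha=0$ and for a sequence of values of $\alpha$ tending to $1/2$. For each $d\ge2$ it also gives a game with $V_n^{d-1}=O(\log^2n)$ and $V_n=\Omega(n^{1/(2d-1)})$. Thus $d$ is the exact number of half-spaces needed.

Approachability and its uses in regret minimization and calibration are surveyed by Perchet (2014). For learning under sample-path constraints, see Mannor, Tsitsiklis and Yu (2009). Abernethy, Bartlett and Hazan (2011) reduced approachability to online linear optimization, and Shimkin (2016) and Kwon (2021) developed this reduction. Dann et al. (2024) showed that it need not preserve the optimal rate, and gave a rate-preserving reduction to a generalized regret problem. Lee et al. (2022) obtained $\sqrt n$ bounds for polytopes with logarithmic dependence on the number of facets. A related distinction between bounded and $\sqrt n$ growth arises in repeated games with incomplete information; see Zamir (1971) and Sandomirskiy (2018).

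Several of our tools are known. Playing one half-space per block is used for stochastic games by Shimkin and Shwartz (1993) and Milman (2006). Burnetas, Kanavetas and Katehakis (2015) enforce a sample-path constraint through blocks that each cover their own cost. Reweighting constraints and solving small subproblems goes back to Clarkson (1995). Our potential is exponential weighting over a convex body, as in Cover (1991), Blum and Kalai (1999) and Bubeck and Eldan (2015). We analyze it in a local norm, as Abernethy, Hazan and Rakhlin (2008) do for barriers. The regularizer of Section 5 is a relative of the hyperbolic entropy of Ghai, Hazan and Singer (2020).

## 2. Model and Preliminaries

For a real matrix $M$ indexed by $A\times B$, write

$$\operatorname{val}[M]=\min_p\max_b\sum_a p_aM(a,b)=\max_q\min_a\sum_bq_bM(a,b).$$

We assume *Blackwell's condition*: $\operatorname{val}[u\cdot g]\le\gamma$ whenever $\mathcal C\subseteq\{x:u\cdot x\le\gamma\}$. Without it the violation is linear. By separation, the condition implies that $\mathcal C$ meets the unit ball.

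We describe $\mathcal C$ by its valid inequalities:

$$K=\{\lambda=(u,\gamma)\in\mathbb R^{d+1}:\ |u|\le1,\ \gamma\le1,\ u\cdot x\le\gamma\text{ for all }x\in\mathcal C\}.$$

This set is compact and convex. It contains $0$ and the trivial inequality $e=(0,1)$. Put

$$\bar g=(g,-1),\qquad Y_t=(S_t,-t),\qquad \nu(y)=\max_{\lambda\in K}\lambda\cdot y.$$

Then

$$|\lambda\cdot\bar g|\le2\quad(\lambda\in K),\qquad Z_t=\nu(Y_t).\tag{1}$$

Indeed, $u\cdot x-\gamma\le\operatorname{dist}(x,\mathcal C)$ on $K$. For $|x|\le1$, equality holds at $\lambda=0$ if $x\in\mathcal C$, and otherwise at the supporting inequality through the projection of $x$.

Since $\nu$ is subadditive, violations over consecutive time intervals at most add up. We may therefore work with a known horizon. Restarting at the times $2^j$ gives a horizon-free strategy whose bound is the sum of the bounds for the horizons $2^j\le n$.

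**Definition 1.** For $\eta>0$, the *second-order value* of $\mathcal C$ is

$$v(\eta)=\max_{\lambda\in K}\operatorname{val}\bigl[\lambda\cdot\bar g+\eta(\lambda\cdot\bar g)^2\bigr].$$

Blackwell's condition and (1) give $0\le v(\eta)\le4\eta$.

We use the maximal inequality $P(\sup_tN_t>z)\le EN_0/z$ for nonnegative supermartingales. The letters $c,c'$ denote positive constants that may change from line to line. They are absolute in Section 4, and may depend on the game and the target in Sections 5 and 6.

## 3. Lower Bounds for the Violation

Our lower bounds use the function $G_D(x)=x+x^2/(4D)$. It satisfies

$$G_D(x+z)-G_D(x)=G_D'(x)z+\frac{z^2}{4D},\qquad \tfrac12\le G_D'(x)\le\tfrac32\ \text{ for }|x|\le D,\tag{2}$$

$$G_D(x)+|x|/2\le2x^+\quad\text{for }|x|\le2D.\tag{3}$$

**Theorem 1.** Let $0<\eta\le1/16$.

(i) For every $n$, $V_n^1(\mathcal C)\ge\frac14\min\{nv(\eta),\,1/(8\eta)\}$.

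(ii) If $3\le n\le\bigl(v(\eta)/(320\eta^2)\bigr)^2$, then $W_n(\mathcal C)\ge nv(\eta)/2$.

**Proof.** Take $\lambda$ and $q$ attaining $v(\eta)$, and let Nature draw its actions independently from $q$. Let $m_a$ and $s_a$ be the mean and second moment of $\lambda\cdot\bar g(a,b)$ under $q$. For every $a$,

$$m_a+\eta s_a\ge v(\eta),\qquad s_a\le4.$$

Put $\xi_t=\lambda\cdot Y_t$. The violations of $\mathcal C$ and of the inequality $\lambda$ are both at least $\xi_t^+$.

(i) Let $D=1/(8\eta)\ge2$. Let $T$ be the first time that $|\xi_t|>D$, capped at $n$. Before $T$, the conditional drift of $G_D(\xi_t)$ under action $a$ is

$$G_D'm_a+2\eta s_a\ge G_D'\,(m_a+\eta s_a)\ge v(\eta)/2.$$

Since $|\xi_T|\le2D$, inequality (3) gives

$$2E\xi_T^+\ge\tfrac12E\bigl[v(\eta)T+|\xi_T|\bigr]\ge\tfrac12\min\{nv(\eta),D\}.$$

(ii) Put $\rho=v(\eta)/\eta\le4$, so that $\eta\sqrt n\le\rho/320$. Let $\bar s=n^{-1}E\sum_{t\le n}s_{a_t}$. We have $E\xi_n\ge n\eta(\rho-\bar s)$, which proves the claim if $\bar s\le\rho/2$.

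Suppose that $\bar s>\rho/2$. Since $m_a\ge-4\eta$, the process $M_t=\xi_t+4\eta t$ is a submartingale. Its increments are bounded by $3$ and have conditional second moment at least $s_{a_t}-16\eta^2$. Let $D=2\sqrt n$, and let $T$ be the first time that $|M_t|>D$, capped at $n$. By (2) and (3),

$$2EM_n^+\ge2EM_T^+\ge\frac{E\sum_{t\le T}(s_{a_t}-16\eta^2)}{8\sqrt n}+\sqrt n\,P(T<n)\ge\frac{(\bar s-16\eta^2)\sqrt n}{8}.$$

The last step uses $\sum_{T<t\le n}s_{a_t}\le4n\,1\{T<n\}$. Hence

$$E\xi_n^+\ge\bigl(\rho/32-5\eta\sqrt n\bigr)\sqrt n\ge\rho\sqrt n/64\ge\rho\eta n/2.\qquad\square$$

## 4. Block Strategies and the Reduction to $d$ Half-Spaces

We divide time into blocks and approach one polyhedron $P\supseteq\mathcal C$ in each block. The inequalities defining $P$ surround the gradient of a potential. If they are nearly respected, any large displacement lowers the potential. We end the block when this decrease covers the expected violation of $P$, so that violations do not accumulate across blocks.

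Assume $\mathcal C\ne\mathbb R^d$, as otherwise there is nothing to prove. Let $\mathcal L$ be the linear span of $K$ and let $m$ be its dimension, so that $2\le m\le d+1$. For a parameter $\kappa>0$, define

$$\Phi(y)=\frac1{\operatorname{vol}K}\int_K\exp(\lambda\cdot y/\kappa)\,d\lambda,$$

using Lebesgue measure on $\mathcal L$. Let $\mu_y$ be the probability measure on $K$ with density proportional to the integrand, and put

$$\bar\lambda_y=\int\lambda\,d\mu_y,\qquad \|x\|_y^2=\int(\lambda\cdot x)^2\,d\mu_y.$$

We use Borell's lemma (Borell, 1974; Milman and Schechtman, 1986, Appendix III). It gives an absolute constant $\beta\ge1$ such that, for every log-concave probability measure $\mu$, every affine function $f$ and every $p\ge1$,

$$\|f\|_{L^p(\mu)}\le\beta p\,\|f\|_{L^1(\mu)}.\tag{4}$$

All lemmas are proved in the appendix.

**Lemma 1.**

(i) If $y=Y_t$ with $t\le n$, then $\kappa\log\Phi(y)\le\nu(y)\le\kappa\log\Phi(y)+\kappa m\log n+4$.

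(ii) If $\|x\|_y\le\kappa/(6\beta)$, then

$$\frac{\Phi(y+x)}{\Phi(y)}\le1+\frac{\bar\lambda_y\cdot x}{\kappa}+\frac{15\beta^2\|x\|_y^2}{\kappa^2}\le2.$$

(iii) The function $\lambda\mapsto\nu(y)-\lambda\cdot y$ has $L^2(\mu_y)$ norm at most $2\beta m\kappa$.

The next lemma supplies the polyhedron for a block. Put $\theta=1/(24\beta^2m)$.

**Lemma 2.** Suppose that $y=Y_t$ satisfies $\nu(y)\ge20\beta m\kappa$. There is an intersection $P_y\supseteq\mathcal C$ of at most $d$ half-spaces such that, for all $X\in\mathbb R^d$, $l\ge1$ and $x=(X,-l)$,

$$\bar\lambda_y\cdot x+\theta\|x\|_y\le3\operatorname{dist}(X,lP_y).$$

Set

$$U=1+V_n^d(\mathcal C),\qquad R=6U/\theta,\qquad\kappa=60\beta^2R/\theta.$$

For each $P_y$, fix a strategy whose expected maximal violation of $P_y$ over $n$ periods is at most $U$ against every strategy of Nature.

**BLOCK STRATEGY.** At the start of a block, let $y$ be the current value of $Y_t$.

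**Step 1.** If $\nu(y)<20\beta m\kappa$, play one arbitrary action and end the block.

**Step 2.** Otherwise, run a fresh copy of the strategy for $P_y$. Let $x$ be the sum of the vectors $\bar g$ received since the block began. End the block when $\|x\|_y\ge R$ or the horizon is reached.

**Theorem 2.** For every $\delta\in(0,1)$ and every strategy of Nature, the block strategy satisfies

$$\max_{t\le n}Z_t\le c\,d^2\bigl(d\log(2n)+\log(1/\delta)\bigr)\bigl(1+V_n^d(\mathcal C)\bigr)$$

with probability at least $1-\delta$. Moreover,

$$V_n^d(\mathcal C)\le V_n(\mathcal C)\le c\,d^3\log(2n)\bigl(1+V_n^d(\mathcal C)\bigr).$$

**Proof.** Let $0=t_0\le t_1\le\dots\le t_n=n$ be the block boundaries, with $t_j=n$ once the horizon is reached. Define

$$J_j=\Phi(Y_{t_j})\,1\{t_j<n\}.$$

Since $\|\bar g\|_y\le2$, throughout any block we have $\|x\|_y\le R+2\le2R\le\kappa/(6\beta)$. By Lemma 1(ii), $\Phi(Y_t)\le2J_j$ throughout the block that starts at $t_j$.

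Consider a block played under Step 2, and let $Z$ be its maximal violation of $P_y$. Our choice of $\kappa$ gives

$$15\beta^2\|x\|_y^2/\kappa^2\le\theta\|x\|_y/(2\kappa).$$

If the block ends before time $n$, then $\|x\|_y\ge R$ at its end. Lemmas 1(ii) and 2 then give

$$J_{j+1}\le J_j\Bigl(1+\frac{3Z-\theta R/2}{\kappa}\Bigr)=J_j\Bigl(1+\frac{3(Z-U)}{\kappa}\Bigr).\tag{5}$$

If it ends at time $n$, (5) still holds, because $J_{j+1}=0$ and $3U\le\kappa$. Given the history at $t_j$, Nature's continuation is a strategy against the fresh copy. Thus $Z$ has conditional mean at most $U$, and $J_{j+1}$ has conditional mean at most $J_j$.

After a block played under Step 1, Lemma 1(i) gives $J_{j+1}\le\Gamma:=\exp(21\beta m)$.

It follows that $J_j+(n-j)\Gamma$, $0\le j\le n$, is a nonnegative supermartingale with initial value at most $(n+1)\Gamma$. With probability at least $1-\delta$, every $J_j$ is therefore at most $(n+1)\Gamma/\delta$. On this event, Lemma 1(i) yields

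$$\max_{t\le n}Z_t\le\kappa\log\frac{2(n+1)\Gamma}{\delta}+\kappa m\log n+4.$$

Since $\kappa\le c\,m^2U$, this is the first assertion. Integrating over $\delta$ gives the upper bound on $V_n(\mathcal C)$. The lower bound holds because enlarging the target cannot increase the violation. $\square$

**Corollary 1.** Suppose that $\mathcal C$ is defined by a finite list of linear inequalities, of any length. The bounds on $V_n(\mathcal C)$ remain valid when $V_n^d(\mathcal C)$ is replaced by the largest optimal violation of a sublist of at most $d^2$ inequalities.

**Proof.** Maximize the normal of a valid inequality over $\mathcal C$. A basic optimal dual solution shows that this inequality follows from at most $d$ members of the list. Hence every $P$ in the definition of $V_n^d$ contains a set defined by at most $d^2$ members. $\square$

**Remark 1.** The proof of Theorem 2 uses only that $\mathcal C$ meets the unit ball, that payoffs are bounded and observed, and that a strategy can be restarted with the same guarantee. It therefore also applies when the player sees the payoff but not Nature's action. It applies as well to finite stochastic games with observed states, if $V_n$ is maximized over the initial state.

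## 5. Strategies Faster than Blackwell's Rate

We now determine what can be learned from single half-spaces. We first state the usual regularized-leader bound in a form that controls the running maximum. For a differentiable convex function $\psi$ and a compact convex set $\Lambda$, put

$$B_\psi(\lambda',\lambda)=\psi(\lambda')-\psi(\lambda)-\nabla\psi(\lambda)\cdot(\lambda'-\lambda),$$

$$H_\psi(\lambda,x)=\max_{\lambda'\in\Lambda}\{(\lambda'-\lambda)\cdot x-B_\psi(\lambda',\lambda)\}.$$

Adding a convex term to $\psi$ can only decrease $H_\psi$.

**Lemma 3.** Suppose that $0\in\Lambda$, that $0\le\psi\le\Omega_0$ on $\Lambda$, and that the vectors $x(a,b)$ satisfy $|\lambda\cdot x(a,b)|\le2$ on $\Lambda$. Let $\delta\ge0$ satisfy

$$\operatorname{val}[\lambda\cdot x+H_\psi(\lambda,x)]\le\delta\qquad\text{for all }\lambda\in\Lambda.$$

Then the player can guarantee

$$E\max_{t\le n}\max_{\lambda\in\Lambda}\sum_{i\le t}\lambda\cdot x(a_i,b_i)\le4(\Omega_0+n\delta)+4.$$

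Our regularizers are built from the convex functions $\phi_\ell(z)=24(\sqrt{\ell^2+z^2}-\ell)$, $\ell>0$. They satisfy $0\le\phi_\ell(z)\le24|z|$.

**Lemma 4.** If $|z|\le\ell$ and $|w|\le D$, then for every real $z'$,

$$w(z'-z)-D\,B_{\phi_\ell}(z',z)\le\ell w^2/D.$$

**Proposition 1.** For all $\varepsilon,\eta\in(0,1]$,

$$V_n(\mathcal C)\le c\,\frac{\log(2/\varepsilon)}{\varepsilon\eta}+4n\bigl(v(\eta)+\varepsilon^2\eta\bigr),$$

where $c$ is an absolute multiple of $|A||B|$.

**Proof.** Let $D=1/(\varepsilon\eta)$. Apply Lemma 3 with $\Lambda=K$, $x=\bar g$ and

$$\psi(\lambda)=D\sum_{a,b}\sum_\ell\phi_\ell(\lambda\cdot\bar g(a,b)),$$

where $\ell$ runs through the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ below $4$. We may take $\Omega_0=48|A||B|D\log_2(8/\varepsilon)$.

For $z=\lambda\cdot\bar g(a,b)$, the smallest scale $\ell\ge|z|$ satisfies

$$\ell\le\max\{\varepsilon,2|z|\}\le\varepsilon+z^2/\varepsilon.$$

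Lemma 4 with $w=1$ gives $H_\psi(\lambda,\bar g(a,b))\le\ell/D\le\varepsilon^2\eta+\eta z^2$. We may thus take $\delta=v(\eta)+\varepsilon^2\eta$. $\square$

**Theorem 3.** For every closed convex target satisfying Blackwell's condition, the following hold.

(i) These statements are equivalent: $v(\eta)=o(\eta)$ as $\eta\downarrow0$; $V_n(\mathcal C)=o(\sqrt n)$; $W_n(\mathcal C)=o(\sqrt n)$; $V_n^1(\mathcal C)=o(\sqrt n)$.

(ii) These statements are equivalent: $\liminf_{\eta\downarrow0}v(\eta)/\eta>0$; $V_n(\mathcal C)=\Theta(\sqrt n)$; $W_n(\mathcal C)=\Theta(\sqrt n)$.

(iii) If $V_n^1(\mathcal C)=O(n^\alpha)$ with $0\le\alpha\le1/2$, then $V_n(\mathcal C)=O(n^{1/(3-2\alpha)}\log n)$.

**Proof.** Whenever $1\le n\varepsilon^3\eta^2\le2$, Proposition 1 gives

$$\frac{V_n(\mathcal C)}{\sqrt n}\le c\Bigl(\sqrt\varepsilon\log\frac2\varepsilon+\varepsilon^{-3/2}\,\frac{v(\eta)}{\eta}\Bigr).\tag{6}$$

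In particular $V_n=O(\sqrt n)$.

(i) Suppose that $v(\eta)=o(\eta)$. In (6), let $n\to\infty$ and then $\varepsilon\to0$. This gives $V_n=o(\sqrt n)$, and the same follows for $W_n$ and $V_n^1$. Suppose instead that $v(\eta)\ge\rho\eta$ for some $\rho>0$ along a sequence $\eta\to0$. At the horizons $n=\lfloor(\rho/(320\eta))^2\rfloor$, Theorem 1 bounds both $W_n$ and $V_n^1$ below by $c\sqrt n$. All four statements then fail.

(ii) If $v(\eta)\ge\rho\eta$ for all small $\eta$, Theorem 1(ii) with $\eta=\rho/(320\sqrt n)$ gives $V_n\ge W_n\ge c\sqrt n$ for all large $n$. If $v(\eta)/\eta\to0$ along a sequence, (6) gives $\liminf V_n/\sqrt n=0$, and hence the same for $W_n$.

(iii) If $\alpha>0$, take $n'=\lfloor c'\eta^{-1/\alpha}\rfloor$ with $c'$ so small that $V_{n'}^1<1/(32\eta)$. Theorem 1(i) then gives $v(\eta)=O(\eta^{1/\alpha-1})$. If $\alpha=0$, letting $n\to\infty$ in Theorem 1(i) gives $v(\eta)=0$ for all small $\eta$. In both cases apply Proposition 1 with

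$$\eta=\eta_0\,n^{-2\alpha/(3-2\alpha)},\qquad\varepsilon=n^{-(1-2\alpha)/(3-2\alpha)},$$

where $\eta_0$ is a small constant. Each of $1/(\varepsilon\eta)$, $nv(\eta)$ and $n\varepsilon^2\eta$ is $O(n^{1/(3-2\alpha)})$. $\square$

## 6. Explicit Games

Fix integers $k\ge1$ and $s\ge2k$, and let $d=k+1$. Write $e_0,\dots,e_k$ for the coordinate vectors of $\mathbb R^d$. The target is the ray

$$\mathcal C=\{x:\ x_0\le0,\ x_1=\dots=x_k=0\}.$$

Nature chooses $i\in\{0,\dots,s\}$ and a sign $\sigma$. The player chooses $j\in\{1,\dots,k\}$, a sign $\sigma'$ and one of the following *tests* $h$:

$$\begin{aligned}
h(i)&=0,\\
h(i)&=\pm\bigl(1\{i=l\}e_0-1\{i=l-1\}e_1\bigr),&&1\le l\le s,\\
h(i)&=1\{i=2l-1\}e_0\pm1\{i=0\}e_l,&&2\le l\le k.
\end{aligned}$$

The payoff is

$$g=\sigma\sigma'\,1\{i=2(k-j)\}\,e_j-1\{i=s\}\,e_0+h(i).$$

The tests push Nature towards a geometric distribution of $i$, while the player selects the coordinate that receives noise. Every payoff is a sum of at most two signed coordinate vectors. Since $\mathcal C$ is a cone, dividing $g$ by $2$ to normalize it changes only constants.

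**Lemma 5.** Let $L\subset\mathbb R^d$ be a subspace of dimension $k$, and let $\Lambda=\{\lambda\in L:|\lambda|\le1,\ \lambda_0\ge0\}$. For every $n$ and every $D\ge D_0$ there is a differentiable convex $\psi$ such that, on $\Lambda$,

$$0\le\psi\le cD\log^2(2n),\qquad\operatorname{val}[\lambda\cdot g+H_\psi(\lambda,g)]\le\frac4n+cD^{-s/(s-2k)}.$$

The last term is absent when $s=2k$. The constants $c$ and $D_0$ depend only on $k$ and $s$.

**Theorem 4.** This game satisfies Blackwell's condition, and

$$V_n^{d-1}(\mathcal C)=O\bigl(n^{\frac{s-2k}{2s-2k}}\log^2n\bigr),\qquad V_n(\mathcal C)=\Omega\bigl(n^{\frac{s-2k+1}{2s-2k+1}}\bigr).$$

**Proof.** *Upper bound.* Let $P\supseteq\mathcal C$ be defined by at most $k$ inequalities $u\cdot x\le\gamma$. Each has $u_0\ge0$ and $\gamma\ge0$. Replacing every $\gamma$ by $0$ gives a cone contained in $P$, whose polar is generated by the normals $u$. If $L$ contains these normals, then

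$$\operatorname{dist}(S_t,tP)\le\max_{\lambda\in\Lambda}\lambda\cdot S_t.$$

Apply Lemmas 3 and 5 with $D=D_0\,n^{(s-2k)/(2s-2k)}$. The resulting bound is uniform in $P$. It is sublinear for every half-space containing $\mathcal C$, so Blackwell's condition holds.

*Lower bound.* Let $D\ge2$ and $0<\omega\le1/6$. Put $y_0=1$, $y_1=\omega$ and $y_j=(\omega/5)^{2j-1}$ for $j\ge2$, and define

$$G(x)=\sum_{j=0}^ky_jG_D(x_j).$$

While $\|S_t\|_\infty\le D$, the vector $\lambda=\nabla G(S_t)$ has $\lambda_j\in[y_j/2,3y_j/2]$. Hence $\rho=\lambda_1/\lambda_0$ lies in $[\omega/3,3\omega]$. Nature draws $i$ with probability $q_i$ proportional to $\rho^i$, together with an independent uniform sign.

Every test has $E[\lambda\cdot h(i)]\ge0$, because $\lambda_0q_l=\lambda_1q_{l-1}$ for $l\ge1$ and $\lambda_0\rho^{2l-1}\ge\lambda_l$ for $l\ge2$. If the player chooses $j$, the uniform sign gives $Eg_j^2\ge q_{2(k-j)}$. By (2), the drift of $G(S_t)$ is at least

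$$\frac{y_jq_{2(k-j)}}{4D}-\lambda_0q_s\ge\frac{c\,\omega^{2k-1}}{D}-c'\omega^s.$$

Take $\omega$ to be a small constant times $D^{-1/(s-2k+1)}$. The drift is then at least $\delta=cD^{-s/(s-2k+1)}$.

Let $T$ be the first time that $\|S_t\|_\infty>D$, capped at $n$. For $x=S_T$ we have $\|x\|_\infty\le2D$. Using (3) for coordinate $0$ and $y_jG_D(x_j)\le\frac32|x_j|$ for the others,

$$G(x)+\tfrac12\|x\|_1\le2\Bigl(x_0^++\sum_{j\ge1}|x_j|\Bigr)\le2\sqrt d\,Z_T.$$

Thus $2\sqrt d\,EZ_T\ge E[\delta T+\frac12\|S_T\|_1]\ge\min\{n\delta,D/2\}$. The choice $D=n^{(s-2k+1)/(2s-2k+1)}$ completes the proof. $\square$

**Remark 2.** Taking $s=2k$ gives $V_n^{d-1}=O(\log^2n)$ and $V_n=\Omega(n^{1/(2d-1)})$. So Theorem 2 fails with $d-1$ half-spaces in every dimension $d\ge2$.

Taking $k=1$ gives $V_n^1=O(n^\alpha\log^2n)$ with $\alpha=(s-2)/(2s-2)$, while $V_n=\Omega(n^{1/(3-2\alpha)})$. So the exponent in Theorem 3(iii) is attained, up to logarithms, at each of these values of $\alpha$.

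**Example 1 (the logarithm in Theorem 2).** Let $d=1$ and $\mathcal C=\{0\}$. The player chooses a sign $\sigma$ and a number $a\in\{1,2,3\}$, and Nature chooses $b\in\{1,2,3\}$. The payoff is $\sigma$ if $a\ne b$ and $-\sigma$ otherwise.

A fixed sign and a uniform $a$ produce a random walk with drift $\sigma/3$, so $V_n^1=O(1)$. Against uniform $b$, each payoff equals $+1$ with conditional probability at least $1/3$. With probability tending to one, there is then a run of $\lfloor\frac12\log_3n\rfloor$ such payoffs. Hence $V_n=\Omega(\log n)$.

**Example 2 (no fixed half-space detects slowness).** Let $\mathcal C$ be the negative orthant of $\mathbb R^2$. Nature chooses $i\in\{0,1,2\}$ and a sign $\sigma$. The player either takes the sure payoff $e_1$, or chooses a sign $\sigma'$ and $l\in\{0,1,2\}$ and receives

$$(\sigma\sigma'-1\{i=2\})\,e_0+h_l(i).$$

Here $h_0=0$, and $h_l(i)=1\{i=l\}e_0-1\{i=l-1\}e_1$ for $l=1,2$.

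Every fixed half-space containing $\mathcal C$ has bounded violation. For the normal $e_0$ use the sure payoff, and for $e_1$ use $l=0$. For a normal $u$ with both entries positive, $\operatorname{val}[u\cdot g]<0$. Otherwise the choices $l=0,2,1$ would force, in turn, $q_2=q_1=q_0=0$ for Nature's optimal distribution. A strictly negative drift with bounded increments gives a bounded expected maximum.

Now take $u=(1,\eta)$, $q\propto(1,\eta,\eta^2)$ and uniform $\sigma$. The sure payoff has $u\cdot g=\eta$. For every other action, $u\cdot g$ has mean at least $-\eta^2$ and second moment at least $1$. After normalization this gives $v(\eta)\ge c\eta$ for small $\eta$. By Theorem 3, $W_n(\mathcal C)=\Theta(\sqrt n)$. The half-space in Definition 1 must therefore be allowed to depend on $\eta$.

**Remark 3.** Theorem 2 and the lower bound of Theorem 4 concern $V_n$, and we do not claim them for $W_n$. We have not optimized the factor $d^3$ or the running time of the block strategy. The best bound on $V_n$ in terms of $V_n^k$ for $1<k<d$ is left open.

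## Appendix: Proofs

**Proof of Lemma 1.** Let $\lambda^*\in K$ attain $\nu(y)$.

(i) The first inequality is immediate. The set $(1-1/n)\lambda^*+K/n$ lies in $K$ and has relative volume $n^{-m}$. Since $|\lambda\cdot y|\le2n$ on $K$, we have $\lambda\cdot y\ge\nu(y)-4$ on this set. Restricting the integral to it gives the second inequality.

(ii) Let $f(\lambda)=\lambda\cdot x/\kappa$ and $z=\|x\|_y/\kappa\le1/(6\beta)$. The measure $\mu_y$ is log-concave. By (4) and $p!\ge(p/\mathrm e)^p$,

$$\frac{\Phi(y+x)}{\Phi(y)}=\int\exp(f)\,d\mu_y\le1+\int f\,d\mu_y+\sum_{p\ge2}(\mathrm e\beta z)^p\le1+\int f\,d\mu_y+15\beta^2z^2.$$

The right side is at most $1+1/6+15/36<2$.

(iii) Let $f(\lambda)=\nu(y)-\lambda\cdot y\ge0$. For $\tau>0$, a change of variables gives

$$\tau^m\int_K\exp(-\tau f(\lambda))\,d\lambda=\int_{\tau(K-\lambda^*)}\exp(z\cdot y)\,dz.$$

This is nondecreasing in $\tau$, since $K-\lambda^*$ is convex and contains $0$. Its logarithmic derivative at $\tau=1/\kappa$ is $m\kappa-\int f\,d\mu_y$. Hence $\|f\|_{L^1(\mu_y)}\le m\kappa$, and (4) with $p=2$ gives the claim. $\square$

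**Proof of Lemma 2.** Write $\bar\lambda=\bar\lambda_y$ and $r=1/(2\beta)$, so that $\theta=r^2/(6m)$. The matrix $\Sigma=\int\lambda\lambda^\top d\mu_y$ is positive definite on $\mathcal L$. Give $\mathcal L$ the Euclidean norm $|\alpha|_*=(\alpha^\top\Sigma^{-1}\alpha)^{1/2}$. Balls and orthogonality in $\mathcal L$ refer to this norm. We have

$$\|x\|_y=\max\{\alpha\cdot x:\alpha\in\mathcal L,\ |\alpha|_*\le1\},\qquad|\bar\lambda|_*\le1.$$

*A ball of valid inequalities.* By (4), for every $x$,

$$\bar\lambda\cdot x+r\|x\|_y\le\int(\lambda\cdot x+|\lambda\cdot x|)\,d\mu_y\le2\nu(x).$$

Comparing support functions, the closed ball of radius $r$ about $\bar\lambda$ lies in $2K$.

*Distance from the trivial inequality.* Lemma 1(iii) and the hypothesis give $\bar\lambda\cdot y\ge0.9\,\nu(y)$ and $\|y\|_y\le1.1\,\nu(y)$. Since $e\cdot y=-t\le0$, it follows that $|\bar\lambda-ze|_*\ge9/11\ge r$ for all $z\ge0$. For $z<0$ the inequality $ze$ is not valid, so it lies outside the ball above. Hence $\bar\lambda$ is at distance at least $r$ from the line $\mathbb Re$.

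*The polyhedron.* Put $\hat e=e/|e|_*$ and $\lambda^\circ=\bar\lambda-(r/2)\hat e$. Let $\mathcal N$ be the orthogonal complement of $\operatorname{span}(\bar\lambda,e)$ in $\mathcal L$, which has dimension $m-2$. Choose the vertices $w_1,\dots,w_{m-1}$ of a regular simplex in $\mathcal N$ with center $0$ and circumradius $r/2$. If $m=2$, take $w_1=0$. This simplex contains the ball of radius $r/(2m)$ in $\mathcal N$.

The points $\lambda^i=\lambda^\circ+w_i=(u_i,\gamma_i)$ are within distance $r$ of $\bar\lambda$, so they lie in $2K$. Define

$$P_y=\{z\in\mathbb R^d:\ u_i\cdot z\le\gamma_i,\ 1\le i\le m-1\}.$$

This set contains $\mathcal C$, and $m-1\le d$.

*The inequality.* Let $|\alpha|_*\le\theta$, and write $\alpha=\alpha_1\lambda^\circ+\alpha_2\hat e+w$ with $w\in\mathcal N$. The vector $\lambda^\circ$ has norm at most $5/4$ and distance at least $r$ from $\mathbb Re$. Therefore

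$$|w|_*\le\theta,\qquad|\alpha_1|\le\theta/r\le1/2,\qquad|\alpha_2|\le3\theta/r\le r/2.$$

Now

$$\bar\lambda+\alpha=(1+\alpha_1)\Bigl(\lambda^\circ+\frac{w}{1+\alpha_1}\Bigr)+\Bigl(\frac r2+\alpha_2\Bigr)\hat e.$$

Since $2\theta\le r/(2m)$, the vector $\lambda^\circ+w/(1+\alpha_1)$ is a convex combination of the $\lambda^i$. The coefficient of $\hat e$ is nonnegative, and $\hat e\cdot x\le0$. Using $|u_i|\le2$, we obtain

$$(\bar\lambda+\alpha)\cdot x\le\tfrac32\max_i(\lambda^i\cdot x)^+\le3\operatorname{dist}(X,lP_y).$$

Maximizing over $\alpha$ proves the lemma. $\square$

**Proof of Lemma 3.** Let $F(y)=\max_{\lambda\in\Lambda}\{\lambda\cdot y-\psi(\lambda)\}$. A maximizer $\lambda$ satisfies $(y-\nabla\psi(\lambda))\cdot(\lambda'-\lambda)\le0$ for all $\lambda'\in\Lambda$. Hence

$$F(y+x)-F(y)\le\lambda\cdot x+H_\psi(\lambda,x).$$

Let $X_t$ be the cumulative payoff. The player takes a maximizer $\lambda$ for $F(X_t)$ and plays optimally in the matrix game of the hypothesis. Then

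$$F(X_t)+\Omega_0+(n-t)\delta$$

is a supermartingale. It dominates $\max_{\lambda\in\Lambda}\lambda\cdot X_t\ge0$, and its initial value is at most $Q=\Omega_0+n\delta$. So $\max_\Lambda\lambda\cdot X_t$ exceeds $2Q$ within $n$ periods with probability at most $1/2$.

Restart the strategy whenever this happens. The expected number of runs is at most $2$. By subadditivity of the support function, each run adds at most $2Q+2$ to the running maximum. $\square$

**Proof of Lemma 4.** On $[-2\ell,2\ell]$ we have $\phi_\ell''\ge24/(5^{3/2}\ell)\ge2/\ell$. If $|z'-z|\le\ell$, then $B_{\phi_\ell}(z',z)\ge(z'-z)^2/\ell$, and maximizing the quadratic gives the bound. If $|z'-z|>\ell$, convexity gives $B_{\phi_\ell}(z',z)\ge|z'-z|$, so the left side is nonpositive. $\square$

**Proof of Lemma 5.** *The regularizer.* Let $\varepsilon$ be the power of two in $(1/(2n),1/n]$, and let $\mathcal D=\{1,1/2,\dots,\varepsilon\}$. For $\varrho,\omega\in\mathcal D$, put $y_0=\varrho$ and $y_j=\varrho\omega^{2j-1}$ for $j\ge1$. Define the ellipsoid

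$$\mathcal E(\varrho,\omega)=\Bigl\{\lambda\in L:\ \sum_{j=0}^k(\lambda_j/y_j)^2\le M^2\Bigr\},$$

where $M=M(k,s)$ is chosen below. Let $f_1,\dots,f_k$ be its orthonormal principal axes, with semi-axis lengths $\ell_1\ge\dots\ge\ell_k$. These depend on $(\varrho,\omega)$. Set $\psi=2\psi_0$, where

$$\psi_0(\lambda)=D\sum_{j=0}^k\sum_{\ell\in\mathcal D}\phi_\ell(\lambda_j)+D\sum_{\varrho,\omega\in\mathcal D}\sum_{p=1}^k\phi_{\ell_p}(f_p\cdot\lambda).$$

The bound on $\psi$ follows by counting terms.

Fix $\lambda\in\Lambda$. Put $N_j=\max_\pm H_{\psi_0}(\lambda,\pm e_j)$ and $\eta=2/D$, where $D_0\ge6$. Lemma 4 gives

$$N_j\le\eta|\lambda_j|+\varepsilon.\tag{7}$$

If $\lambda\in\mathcal E(\varrho,\omega)$, then $|f_p\cdot\lambda|\le\ell_p$ for every $p$. Expanding $\lambda'-\lambda\in L$ along the axes and applying Lemma 4 to each term gives

$$N_j\le\frac1D\sum_{p=1}^k\ell_p(f_p\cdot e_j)^2.\tag{8}$$

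Each payoff has at most two summands of the form $\pm e_j$, so $H_\psi(\lambda,g)$ is at most the sum of the corresponding $N_j$.

*Consequences of the tests.* Fix a mixed action of Nature, with marginal $q$ on $i$. By the minimax theorem it suffices to find one good reply. Let

$$\Delta=\min_{1\le j\le k}q_{2(k-j)}N_j.$$

The player uses a minimizing $j$ and a uniform sign. By (7), with test $h$ the expectation of $\lambda\cdot g+H_\psi(\lambda,g)$ is at most

$$\Delta-(1-\eta)\lambda_0q_s+\sum_iq_i\bigl(\lambda\cdot h(i)+\eta|\lambda\cdot h(i)|\bigr)+2\varepsilon.\tag{9}$$

For $h=0$ this is at most $\Delta+2\varepsilon$. We may therefore assume that $\Delta\ge2\varepsilon$ and that (9) exceeds $2\varepsilon$ for every test. It remains to show that $\Delta\le cD^{-s/(s-2k)}$ if $s>2k$, and to reach a contradiction if $s=2k$.

Since $\eta\le1/3$, our assumption on the tests implies

$$\begin{gathered}
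\lambda_0q_s\le2\Delta,\\
\lambda_0q_l\le2|\lambda_1|q_{l-1}+2\Delta,\qquad|\lambda_1|q_{l-1}\le2\lambda_0q_l+2\Delta\qquad(1\le l\le s),\\
|\lambda_l|q_0\le2\lambda_0q_{2l-1}+2\Delta\qquad(2\le l\le k).
\end{gathered}\tag{10}$$

Let $\varrho_0=\max\{\lambda_0,|\lambda_1|\}$. From $2\varepsilon\le\Delta\le N_1$ and (7), we get $N_1\le2\eta\varrho_0$. Thus $\varrho_0\ge\varepsilon$, and $\zeta=\Delta/\varrho_0$ lies in $[\varepsilon,2\eta]$.

Suppose that $|\lambda_1|>\lambda_0$. Backward induction in (10) gives $q_l\le c\zeta$ for every $l<s$. Then $\Delta\le q_{2k-2}N_1\le c\eta\Delta$, which is impossible for large $D_0$.

Hence $\varrho_0=\lambda_0$ and $w=|\lambda_1|/\lambda_0\le1$. Forward and backward induction in (10) give

$$q_l\le c(w^lq_0+\zeta),\qquad w^sq_0\le c\zeta.$$

The $q_l$ sum to one and $\zeta\le2\eta$, so $q_0\ge c'$ for large $D_0$. Consequently $w\le c\zeta^{1/s}$.

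Let $\varrho$ and $\omega$ be the smallest members of $\mathcal D$ that are at least $\lambda_0$ and $\zeta^{1/s}$, respectively. They exceed these numbers by a factor of at most $2$. The preceding bounds and the last line of (10) yield

$$q_l\le c\,\omega^l\quad(0\le l\le s),\qquad|\lambda_j|\le c\,y_j\quad(0\le j\le k).$$

None of these constants depends on $M$. Choose $M$ so large that these inequalities imply $2\lambda\in\mathcal E(\varrho,\omega)$. Then $\ell_1\ge2\lambda_0\ge\varrho$.

*A missing scale.* The $k$ open intervals $(\varrho\omega^{2j},\varrho\omega^{2j-2})$, $1\le j\le k$, are disjoint, and none contains $\ell_1$. Only $k-1$ other semi-axes are available. Fix $j$ whose interval contains no $\ell_p$.

Since $\ell_pf_p\in\mathcal E(\varrho,\omega)$, we have $\ell_p|f_p\cdot e_j|\le My_j$. If $\ell_p\ge\varrho\omega^{2j-2}$, this gives

$$\ell_p(f_p\cdot e_j)^2\le M^2y_j^2/\ell_p\le M^2\varrho\omega^{2j}.$$

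Otherwise $\ell_p(f_p\cdot e_j)^2\le\ell_p\le\varrho\omega^{2j}$. By (8), $N_j\le c\varrho\omega^{2j}/D$. Therefore

$$\zeta\lambda_0=\Delta\le q_{2(k-j)}N_j\le c\varrho\omega^{2k}/D,$$

and so $\zeta^{1-2k/s}\le c/D$. If $s=2k$, this is impossible for large $D_0$. If $s>2k$, it gives $\Delta\le\zeta\le cD^{-s/(s-2k)}$. $\square$
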